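\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condS}{\it Condition S}
\newtheorem*{condE}{\it Condition E}

\newcommand{\YY}{\mathbb{Y}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\fs}{f_\star}
\newcommand{\us}{u_\star}

\begin{document}

\title{On almost sure convergence rates of posterior distributions for independent and Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
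The basic theorem on posterior convergence rates says that a prior mass condition and a sieve condition give convergence in probability for iid data. We show that the same hypotheses give almost sure convergence. We prove this as part of a theorem for Markov chains in which entropy and loss are both measured in the stationary Hellinger distance. The sup-metric entropy and the two-sided bounds on transition densities used in earlier work are replaced by a weak envelope condition. At rate $\eps_n$, this condition allows transition densities, or mixing times, of order $o(\eps_n^{-2})$. Both orders are sharp: at $O(\eps_n^{-2})$ the posterior can be inconsistent.
\end{abstract}

\section{Introduction}

Most posterior convergence rates in nonparametric problems are derived from one general theorem. If the prior gives enough mass to Kullback--Leibler neighborhoods of the truth, and very little mass to the complement of a set of small Hellinger entropy, then the posterior concentrates near the truth. The theorem grew out of \citet{schwartz} and \citet{bsw}, and rates were obtained by \citet{ggv}, \citet{sw} and \citet{wlp}. \citet{mh} prove it by means of predictive densities. Their Theorem~1 is for iid data, and their Theorems~2--4 are versions for mis-specified, independent non-iid and Markov models.

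The theorem has two limitations that concern us here. First, it gives convergence only in probability. The almost sure versions that we know of ask for prior mass on smaller neighborhoods, defined by bounded likelihood ratios, exponential moments or moments of higher order, and they restrict the rate; see \citet[Theorem~2.2]{ggv}, \citet{xinga} and \citet[Chapter~8]{gvbook}. Second, its Markov versions are much more restrictive than the iid one. \citet{gv} use the tests of \citet{birge}, which require transition probabilities to be bounded above and below by multiples of one finite measure, uniformly in the state and the parameter. \citet{xingb} uses bounds of the same kind. \citet{mh} instead measure entropy by the largest Hellinger distance over all states, and this entropy is often infinite. Tests based on concentration inequalities, as in \citet{gr}, make the rate depend on the mixing of the chains in the model. The more abstract theorems of \citet{shalizi} and \citet{kleijn} take uniform convergence of log-likelihoods, or the existence of tests, as a hypothesis.

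Theorem~\ref{thm:main} below addresses both limitations. For iid data, it has exactly the hypotheses of Theorem~1 in \citet{mh}, and its conclusion is almost sure. For Markov data, it needs entropy only in the Hellinger distance averaged over the true stationary law, and only the true chain has to mix. One further hypothesis, Condition~E, is needed. It holds automatically for iid models, for countable state spaces, and whenever the transition densities have a finite pointwise supremum. An example shows that the theorem is false without Condition~E, and that the two $o(\eps_n^{-2})$ bounds in that condition cannot be relaxed.

Section~\ref{S:prelim} gives the definitions. Section~\ref{S:pred} bounds the denominator of the posterior and deduces an almost sure rate for predictive densities. The main theorem is in Section~\ref{S:post}. Section~\ref{S:indep} treats mis-specified and independent non-iid models, Section~\ref{S:noenv} describes what happens without Condition~E, and Section~\ref{S:slow} removes the mixing rate assumption on the true chain. Section~\ref{S:disc} lists what remains open.

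\section{Bayesian nonparametrics}
\label{S:prelim}

\subsection{Notation and definitions}

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\YY$. Each $\theta\in\Theta$ specifies an initial density $u_\theta(y)$ and a transition density $f_\theta(y\mid x)$, both jointly measurable. Write $\prob_\theta$ for the law of the resulting chain $Y_0,Y_1,\ldots$, $\prob_{\theta,x}$ for its law when $Y_0=x$, and $f_\theta^t$ for its $t$-step transition density. Let $\Y_n=\sigma(Y_0,\ldots,Y_n)$.

For the true parameter $\ts$ we write $\prob$, $\prob_x$, $\fs$ and $\us$, and $P$ is the true transition kernel. Throughout, the true chain is \emph{stationary and ergodic}: $\pi=\us\mu$ is invariant, and $\|P^t(x,\cdot)-\pi\|\to0$ for $\pi$-almost all $x$. Here $\|\cdot\|$ is the total variation distance, with values in $[0,1]$. No such assumption is made for other $\theta$. Taking $u_\theta=\us$ for all $\theta$ amounts to conditioning on $Y_0$. If, in addition, $f_\theta(y\mid x)$ does not depend on $x$, we have the iid model for $Y_1,\ldots,Y_n$.

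The prior $\Pi$ does not depend on $n$. The posterior is $\Pi_n(A)=L_n(A)/I_n$, where
\[
L_n(A)=\int_A R_n(\theta)\,\Pi(d\theta),\qquad I_n=L_n(\Theta),\qquad
R_n(\theta)=\frac{u_\theta(Y_0)}{\us(Y_0)}\prod_{i=1}^n\frac{f_\theta(Y_i\mid Y_{i-1})}{\fs(Y_i\mid Y_{i-1})}.
\]
For fixed $A$, the sequence $L_n(A)$ is a non-negative supermartingale under $\prob$. Also $\E\{1_FR_m(\theta)\}\le\prob_\theta(F)$ for $F\in\Y_m$. Ville's maximal inequality therefore gives
\begin{equation}
\label{eq:ville}
\prob\Bigl(F,\ \sup_{n\ge m}L_n(A)>z\Bigr)\le\frac1z\int_A\prob_\theta(F)\,\Pi(d\theta),\qquad F\in\Y_m,\ z>0.
\end{equation}

For transition densities $f,q$ and a probability measure $Q$ on $\YY$, set
\[
H_x(f,q)^2=\int\{f(y\mid x)^{1/2}-q(y\mid x)^{1/2}\}^2\,\mu(dy),\qquad H_Q(f,q)^2=\int H_x(f,q)^2\,Q(dx).
\]
Let $h_x=H_x^2/2\in[0,1]$ and $H_\infty=\sup_xH_x$. The \emph{stationary Hellinger distance} is $H=H_\pi$. In an iid model it is the usual Hellinger distance. Inside these distances we write $\theta$ for $f_\theta$. Recall that total variation distance is at most Hellinger distance. Covering numbers are denoted by $N(\eps,A,H)$, and $\lesssim$ is inequality up to a constant that does not depend on $n$.

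\subsection{Prior support conditions}
\label{SS:support}

Let $\eps_n\to0$ be a positive sequence such that
\[ p_n:=n\eps_n^2\to\infty. \]
No monotonicity is assumed. Let $K(\ts,\theta)$ and $V(\ts,\theta)$ be the first and second moments of $\log\{\fs(Y_1\mid Y_0)/f_\theta(Y_1\mid Y_0)\}$ under $\prob$. Let $\Theta_0$ be the set of $\theta$ for which $\log\{\us(Y_0)/u_\theta(Y_0)\}$ has second moment at most one. The following definition is that of \citet{mh}.

\begin{defn}
The prior is \emph{$\eps_n$-thick} at $\ts$, with constant $C$, if for all large $n$ the set
$\KK_n=\{\theta\in\Theta_0:K(\ts,\theta)\le\eps_n^2,\ V(\ts,\theta)\le\eps_n^2\}$
satisfies $\Pi(\KK_n)\ge e^{-Cp_n}$.
\end{defn}

Second moments give error probabilities of order $1/p_n$, which are never summable in $n$. We therefore treat many sample sizes at once. Given $\delta\in(0,1)$, a \emph{batch} is a finite non-empty set $\N$ of sample sizes on which $p_n$ varies by a factor of at most $1+\delta$. For a batch we always write $N=\max\N$ and $p=p_N$. Then
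\begin{equation}
\label{eq:batch}
p/2\le p_n\le(1+\delta)p\quad\text{and}\quad\eps_N\le2\eps_n,\qquad n\in\N.
\end{equation}
The \emph{level batches} are the non-empty sets among $\{n:(1+\delta)^{k-1}<p_n\le(1+\delta)^k\}$, $k\ge1$. They are disjoint and contain all large $n$. The sum of $1/p$ over the level batches is finite, however slowly $p_n$ grows.

\subsection{Dependence}

The first definition borrows its name from \citet{rr}.

\begin{defn}
The true chain is \emph{variance bounding} if there is a constant $\kappa$ such that $\mathsf{Var}\{\sum_{i=0}^{\ell-1}v(Y_i)\}\le\kappa\ell\int v^2\,d\pi$ for all $\ell\ge1$ and $v\in L^2(\pi)$.
\end{defn}

This holds whenever some power of $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$. Examples are iid sequences, uniformly ergodic chains, and reversible geometrically ergodic chains.

\begin{defn}
\label{def:visited}
A probability measure $Q$ is \emph{visited} if $Q\le B\pi$ for some constant $B$ and, for each $\eta\in(0,1)$, there is a number $m(\eta)$ such that
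\[
\prob\Bigl\{\sum_{i=0}^{\ell-1}v(Y_i)\le1/\eta\Bigr\}\le\eta
\]
for all $\ell$ and all measurable $v:\YY\to[0,1]$ with $\ell\int v\,dQ\ge m(\eta)$.
\end{defn}

If the true chain is variance bounding, then Chebyshev's inequality shows that $\pi$ is visited, with $m(\eta)=\max(2,4\kappa)/\eta$.

We also need the inequality of \citet{azuma}, combined with the averaging device of \citet{hoeffding}. It is valid under any law for the data.

\begin{lem}
\label{lem:azuma}
Let $\xi_i\in[0,1]$ be $\Y_{i+\ell}$-measurable, and let $X=\sum_{i=0}^{n-\ell}\{\xi_i-\E(\xi_i\mid\Y_i)\}$. For $s>0$, each of the events $\{X\ge sn\}$ and $\{X\le-sn\}$ has probability at most $e^{-2s^2n/\ell}$.
\end{lem}

\begin{proof}
Write $X=X_1+\cdots+X_\ell$ according to the residue of $i$ modulo $\ell$. Each $X_k$ is a sum of at most $n/\ell$ martingale differences, each with conditional range of length one. By Jensen's inequality and Hoeffding's lemma, $\E e^{zX}\le\ell^{-1}\sum_k\E e^{z\ell X_k}\le e^{z^2\ell n/8}$. Apply Markov's inequality with $z=\pm4s/\ell$.
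\end{proof}

\section{Convergence rates for predictive densities}
\label{S:pred}

The predictive transition density is $\hat f_i=\int f_\theta\,\Pi_i(d\theta)$. \citet{mh} bound the expectation of its average Kullback--Leibler error. The next result bounds its average Hellinger error along almost every sample path. The first assertion is the one needed later. For a single $n$ and iid data, it is essentially Lemma~8.1 of \citet{ggv}. The second assertion uses the square-root martingale idea of \citet{walker}.

\begin{prop}
\label{prop:denom}
Suppose that the true chain is variance bounding and that $\Pi$ is $\eps_n$-thick with constant $C$. For any $c>C+1$, almost surely $I_n\ge e^{-cp_n}$ for all large $n$. Moreover,
\[
\limsup_{n\to\infty}\frac1{n\eps_n^2}\sum_{i=0}^{n-1}H_{Y_i}(\fs,\hat f_i)^2\le C+1\quad\text{almost surely.}
\]
\end{prop}

\begin{proof}
Take a batch $\N$, and let $\Phi$ be $\Pi$ conditioned on $\KK_N$. Define
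\[
\psi_0=\int\log\frac{\us(Y_0)}{u_\theta(Y_0)}\,\Phi(d\theta),\qquad
\psi_i=\int\log\frac{\fs(Y_i\mid Y_{i-1})}{f_\theta(Y_i\mid Y_{i-1})}\,\Phi(d\theta),\quad i\ge1,
\]
and write $\E(\psi_i\mid\Y_{i-1})=v(Y_{i-1})$. The function $v$ is an average of Kullback--Leibler divergences, so $v\ge0$. We have $\E\psi_0^2\le1$, $\int v\,d\pi\le\eps_N^2$ and $\int v^2\,d\pi\le\E\psi_1^2\le\eps_N^2$. By Jensen's inequality and $v\ge0$, for all $n\le N$,
\begin{equation}
\label{eq:jensen}
-\log I_n\le Cp+\psi_0+\max_{m\le N}\sum_{i=1}^m\{\psi_i-v(Y_{i-1})\}+\sum_{i=0}^{N-1}v(Y_i).
\end{equation}
The term $\psi_0$ exceeds $\delta p$ with probability at most $(\delta p)^{-2}$. By the Kolmogorov--Doob inequality, the maximum exceeds $\delta p$ with probability at most $1/(\delta^2p)$. By the variance bound, the last sum exceeds $(1+\delta)p$ with probability at most $\kappa/(\delta^2p)$. These bounds are summable over the level batches. By the Borel--Cantelli lemma, almost surely $-\log I_n\le(C+1+3\delta)(1+\delta)p_n$ for all large $n$. Taking $\delta$ small proves the first assertion.

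Next, $I_{i+1}/I_i=\hat f_i(Y_{i+1}\mid Y_i)/\fs(Y_{i+1}\mid Y_i)$, and the square root of this ratio has conditional mean $1-h_{Y_i}(\fs,\hat f_i)$. Thus $I_n^{1/2}\exp\{\sum_{i<n}h_{Y_i}(\fs,\hat f_i)\}$ is a non-negative supermartingale, so it is almost surely bounded. Take logarithms and use the first assertion.
\end{proof}

\section{Convergence rates for the posterior}
\label{S:post}

\subsection{Existing conditions and the main result}

The first hypothesis is the sieve condition of \citet{ggv}, in the form used by \citet{mh}, read in the distance $H$. Here $C$ is the thickness constant.

\begin{condS}
The measurable sets $\Theta_n\subseteq\Theta$ satisfy, for large $n$,
\begin{itemize}
\item[(a)] $\Pi(\Theta_n^c)\lesssim e^{-rp_n}$ for some $r>C+1$, and
\item[(b)] $\log N(\eps_n,\Theta_n,H)\lesssim p_n$.
\end{itemize}
\end{condS}

The summability Condition~P of \citet{mh}, which extends that of \citet{wlp}, implies Condition~S. This is their Proposition~2, once the ball of radius $\eps_n$ about the truth is added to the sieve constructed there.

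Two chains that are close in $H$ can differ completely on a set of states of stationary probability $\eps_n^2$. This is harmless unless a chain can stay in such a set. The second hypothesis (``E'' for envelope) is used to exclude that possibility.

\begin{condE}
There are a constant $\gamma\in(0,1)$, a measurable function $w:\YY^2\to[0,\infty)$, integers $t_n\ge1$, numbers $b_n\ge0$, and finite sets $\G_n$ of transition densities, with
\[
t_n=o(\eps_n^{-2}),\qquad b_n=o(\eps_n^{-2}),\qquad\log|\G_n|\lesssim p_n,
\]
such that, for large $n$, each $\theta\in\Theta_n$ has a $g\in\G_n$ for which
\[
\sup_x\int\bigl\{f_\theta^{t_n}(y\mid x)-b_nw(x,y)-g(y\mid x)\bigr\}_+\,\mu(dy)\le\gamma.
\]
\end{condE}

The function $w$ need not be integrable, and $\gamma$ need not be small. Any one of the following implies Condition~E.
\begin{itemize}
\item[(i)] The model is iid and S(b) holds. Take $t_n=1$ and $b_n=0$, and let $\G_n$ consist of the centers of a cover.
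\item[(ii)] $\log N(1/2,\Theta_n,H_\infty)\lesssim p_n$. Make the same choices. Theorem~4 of \citet{mh} assumes this bound at radius $\eps_n$ instead of $1/2$.
\item[(iii)] The transition densities in $\Theta_n$ are at most $b_nw$, with $b_n=o(\eps_n^{-2})$. Take $t_n=1$. This covers all models on a countable state space, and all autoregressions with a fixed bounded error density. The same bound on $f_\theta^t$ for a fixed $t$ also suffices, so the upper bound assumed in \citet{gv} is enough without the lower one.
\item[(iv)] After $t_n=o(\eps_n^{-2})$ steps from any state, each chain in $\Theta_n$ is within $1/4$ of its stationary law in total variation, and these stationary laws are covered by $e^{O(p_n)}$ balls of radius $1/4$. Take $b_n=0$ and $\gamma=1/2$.
\end{itemize}

\begin{thm}
\label{thm:main}
Suppose that the true chain is variance bounding, that $\Pi$ is $\eps_n$-thick at $\ts$, and that $(\Theta_n)$ satisfies Conditions~S and~E. Then there are constants $M,\rho>0$ such that
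\[
\Pi_n(\{\theta:H(\ts,\theta)>M\eps_n\})\le e^{-\rho n\eps_n^2}
\]
with probability tending to one. If $(t_n)$ is bounded, as in \textup{(i)--(iii)}, then almost surely this inequality holds for all large $n$.
\end{thm}

The proof is in Section~\ref{SS:proof}. Case (i) gives the following strengthening of Theorem~1 in \citet{mh}.

\begin{cor}
In an iid model, suppose that $\Pi$ is $\eps_n$-thick and that Condition~S or Condition~P holds. Then $\Pi_n(\{f:H(\fs,f)>M\eps_n\})\to0$ almost surely, for some $M$.
\end{cor}

For a dependent example, let $Y_i=\theta(Y_{i-1})+Z_i$ with standard normal errors, and condition on $Y_0$. Assume that the true chain is variance bounding. Let $\Pi$ be the law of a jointly measurable centered Gaussian process with paths in $L^4(\pi)$, whose support contains $\ts$. Let $\mathbb H$ be its reproducing kernel Hilbert space, and suppose that
\[
\inf\{\|v\|_{\mathbb H}^2:\|v-\ts\|_4<\eps_n\}-\log\Pi(\|\theta\|_4<\eps_n)\le n\eps_n^2.
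\]
By Theorem~2.1 of \citet{vvz}, $\Pi(\|\theta-\ts\|_4<2\eps_n)\ge e^{-p_n}$, and for large $n$ there are sets with $\Pi(\Theta_n^c)\le e^{-32p_n}$ and $\log N(3\eps_n,\Theta_n,\|\cdot\|_4)\le192p_n$. In this model $K=\|\theta-\ts\|_2^2/2$, $V=\|\theta-\ts\|_2^2+\|\theta-\ts\|_4^4/4$, and $H(\theta,\theta')\le\|\theta-\theta'\|_2/2$. So Theorem~\ref{thm:main} applies at rate $4\eps_n$, by (iii). The paths may be unbounded and discontinuous, and the prior may charge transient chains.

\subsection{Two preliminary results}

The difficulty is that $H$ averages over the states visited by the true chain, whereas the error probability of a test depends on the states visited by the alternative. We get around this with the one-sided sequential test of \citet{wald}. Until that test stops, the law being tested is dominated by a fixed multiple of the true law.

Fix a transition density $q$, a number $a>1$ and an integer $\ell$. Say that there is an \emph{alarm} if
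\[
\prod_{i=1}^tq(Y_i\mid Y_{i-1})\ge a\prod_{i=1}^t\fs(Y_i\mid Y_{i-1})\quad\text{for some }1\le t\le\ell.
\]
Let $D(\theta)=\sum_{i=0}^{\ell-1}h_{Y_i}(\theta,q)$. The bound below is for the chain $\theta$, but its right side involves only probabilities under the true chain. Stopping a sum of conditional Hellinger distances in order to bound total variation is a classical idea; see \citet{kls}.

\begin{lem}
\label{lem:alarm}
For all $x$, $\prob_x(\textup{alarm})\le1/a$. For all $x$, $\theta$ and $\eta\in(0,1)$,
\[
\prob_{\theta,x}(\textup{no alarm})\le(2\eta)^{1/2}+a\bigl[\eta+\prob_x\{D(\theta)>\eta\}+\prob_x\{D(\ts)\le1/\eta\}\bigr].
\]
\end{lem}

\begin{proof}
Let $\Lambda_t=\prod_{i=1}^t(q/\fs)(Y_i\mid Y_{i-1})$. Under $\prob_x$ this is a non-negative supermartingale, which gives the first claim.

Let $\zeta$ be the first $t\ge0$ with $\sum_{i=0}^th_{Y_i}(\theta,q)>\eta$, or $\ell$ if that is smaller. Let $\prob_{q,x}$ be the law of the chain with transition density $q$. Let $\prob'$ be the law of $(Y_1,\ldots,Y_\ell)$ when the step from time $i$ is drawn from $q$ if $i<\zeta$, and from $f_\theta$ otherwise. Then $\prob'$ agrees with $\prob_{q,x}$ on $\Y_\zeta$.

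The conditional Hellinger affinity of $\prob'$ and $\prob_{\theta,x}$ at the step from time $i$ is $1-e_i$, where $e_i=h_{Y_i}(\theta,q)1\{i<\zeta\}$. Along every path, $\sum_ie_i\le\eta$. It follows that the joint affinity is at least $1-\eta$. Indeed, by induction on the number of steps, the affinity of the remaining steps given $Y_1$ is at least $1-(\eta-e_0)$, and $(1-e_0)(1-\eta+e_0)\ge1-\eta$. Hence the two laws of $(Y_1,\ldots,Y_\ell)$ are within $(2\eta)^{1/2}$ in total variation.

Let $F\in\Y_\zeta$ be the event that there is no alarm at times $t\le\zeta$. We have shown that
\[
\prob_{\theta,x}(\text{no alarm})\le\prob_{\theta,x}(F)\le(2\eta)^{1/2}+\prob_{q,x}(F).
\]
On $F\cap\{\zeta=t\}$, the density of $(Y_1,\ldots,Y_t)$ under $q$ is less than $a$ times its true density. Therefore
\[
\prob_{q,x}(F,\ \zeta<\ell)\le a\,\prob_x(\zeta<\ell)=a\,\prob_x\{D(\theta)>\eta\}.
\]
Finally, $(\Lambda_{i+1}/\Lambda_i)^{1/2}$ has conditional mean $1-h_{Y_i}(\ts,q)$, so $\E_x\{\Lambda_\ell^{1/2}e^{D(\ts)}\}\le1$. Thus
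\[
\prob_{q,x}(F,\ \zeta=\ell)\le\E_x(\Lambda_\ell;\ \Lambda_\ell<a)\le a\,\prob_x\{D(\ts)\le1/\eta\}+a^{1/2}e^{-1/\eta},
\]
and the last term is at most $a\eta$.
\end{proof}

We now start such a test at every time point and count the alarms. The count detects every chain in an $H$-ball, provided that the chain spends a positive fraction of its time outside a small set.

\begin{prop}
\label{prop:test}
Let $Q$ be visited, $\beta\in(0,1)$ and $d>0$. There are constants $M_0,K_0$ and a set $\YY_0$ with $\pi(\YY_0^c)<\beta$ such that the following holds for all large $n$. For every transition density $q$ with $H_Q(\ts,q)>M_0\eps_n$ there is an event $E\in\Y_n$ such that
\begin{itemize}
\item[\textup{(a)}] $\prob(E^c)\le e^{-dp_n}$;
\item[\textup{(b)}] for every $\theta$ with $H(\theta,q)\le2\eps_n$ there is a set $S$ with $\pi(S)\le K_0H(\theta,q)^2$ and
\[
\prob_\theta\bigl(E,\ \#\{1\le i\le n:Y_i\in\YY_0\setminus S\}\ge\beta n\bigr)\le e^{-dp_n}.
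\]
\end{itemize}
\end{prop}

\begin{proof}
Set $a=12/\beta$, and choose $\eta$ so that $(2\eta)^{1/2}+6a\eta\le1/2$. By ergodicity there is a $\tau$ such that $\YY_0=\{x:\|P^\tau(x,\cdot)-\pi\|\le\eta\}$ has $\pi(\YY_0^c)<\beta$. Put
\[
\lambda=\min\Bigl(\frac{\eta^2}4,\frac{\beta^2}{72d}\Bigr),\qquad\ell=\lfloor\lambda/\eps_n^2\rfloor,\qquad M_0^2=\frac{4m(\eta)}\lambda,\qquad K_0=\frac\tau{\eta^2}.
\]
Take $n$ so large that $\ell-\tau\ge\lambda/(2\eps_n^2)$ and $\ell\le\beta n/2$. For $0\le i\le n-\ell$, let $\xi_i$ indicate an alarm for the segment $Y_i,\ldots,Y_{i+\ell}$. Define $E=\{\sum_i\xi_i\le\beta n/6\}$. Under $\prob$ we have $\E(\xi_i\mid\Y_i)\le\beta/12$. So Lemma~\ref{lem:azuma} gives $\prob(E^c)\le e^{-\beta^2n/(72\ell)}\le e^{-dp_n}$, which is (a).

For (b), let $v(x)=h_x(\theta,q)$ and
\[
S=\Bigl\{x:\sum_{i=0}^{\tau-1}P^iv(x)>\eta^2/2\Bigr\}.
\]
Stationarity and Markov's inequality give $\pi(S)\le K_0H(\theta,q)^2$. Fix $x\in\YY_0\setminus S$. Under $\prob_x$, the law of the chain from time $\tau$ onwards is within $\eta$ of the stationary law. Splitting $D(\theta)$ at time $\tau$ and applying Markov's inequality to each part, we get
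\[
\prob_x\{D(\theta)>\eta\}\le\frac2\eta\sum_{i<\tau}P^iv(x)+\eta+\frac{2\ell}\eta\int v\,d\pi\le2\eta+\frac{4\lambda}\eta\le3\eta.
\]
Also $(\ell-\tau)\int h_y(\ts,q)\,Q(dy)\ge\lambda M_0^2/4=m(\eta)$. Dropping the first $\tau$ terms of $D(\ts)$ and using Definition~\ref{def:visited}, we get $\prob_x\{D(\ts)\le1/\eta\}\le2\eta$. By Lemma~\ref{lem:alarm}, $\prob_{\theta,x}(\text{alarm})\ge1/2$.

On the event in (b), at least $\beta n/2$ indices $i\le n-\ell$ have $Y_i\in\YY_0\setminus S$. Hence $\sum_i\E_\theta(\xi_i\mid\Y_i)\ge\beta n/4$, while $\sum_i\xi_i\le\beta n/6$. Lemma~\ref{lem:azuma}, applied under $\prob_\theta$ with $s=\beta/12$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{SS:proof}

Let $Q$ be any visited measure, with $Q\le B\pi$, and let $\delta\in(0,1)$. Using only Conditions~S and~E, we shall find $M$ such that $B_n=\{\theta:H_Q(\ts,\theta)>M\eps_n\}$ satisfies
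\begin{equation}
\label{eq:num}
L_n(B_n)\le2\exp\Bigl(-\frac{r-\delta}{1+\delta}\,p_n\Bigr)
\end{equation}
with probability tending to one, and almost surely for all large $n$ if $(t_n)$ is bounded. The theorem follows by taking $Q=\pi$ and $\delta$ small, and applying Proposition~\ref{prop:denom}.

\medskip\noindent\emph{Step 1: constants.}
Choose $R$ so that $N(\eps_n,\Theta_n,H)$ and $|\G_n|$ are at most $e^{Rp_n}$. Apply Proposition~\ref{prop:test} with $\beta=(1-\gamma)/7$ and $d=4(R+r+1)$, and put $M=M_0+2B^{1/2}$. For $\Gamma>0$ let
\[
\omega_\Gamma(x)=\sup_{t\ge1}P^t\bigl(x,\{y:w(x,y)+\fs^t(y\mid x)>\Gamma\us(y)\}\bigr).
\]
For $\pi$-almost all $x$, $P^t(x,\{\us=0\})=0$ for every $t$, so each term in the supremum tends to zero as $\Gamma\to\infty$. The $t$-th term is also at most
\[
\|P^t(x,\cdot)-\pi\|+\pi\{y:w(x,y)>\Gamma\us(y)/2\}+2/\Gamma.
\]
Hence $\omega_\Gamma\to0$ almost everywhere, and we can fix $\Gamma$ with $\int\omega_\Gamma\,d\pi<\beta/2$. By the ergodic theorem, almost surely the event
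\[
W_n=\Bigl\{\#\{1\le i\le n:Y_i\notin\YY_0\}\le\beta n,\quad\sum_{i=0}^{n-1}\omega_\Gamma(Y_i)\le\beta n/2\Bigr\}
\]
occurs for all large $n$.

\medskip\noindent\emph{Step 2: one cover for each batch.}
If $(t_n)$ is bounded, let $\N$ run through the level batches. Otherwise let it run through the singletons. Write $t=t_N$. In both cases,
\begin{equation}
\label{eq:long}
\min_{m\in\N}\frac m{tp}\ge\min_{m\in\N}\frac1{2t\eps_m^2}\to\infty.
\end{equation}
All statements below are for sufficiently late batches. Partition $\Theta_N$ into at most $e^{Rp}$ measurable sets $A_j$, each within $H$-distance $\eps_N$ of a center $q_j$. Let $m_j$ be the smallest $m\in\N$ with $H_Q(\ts,q_j)>M_0\eps_m$, and discard those $j$ for which there is none. By \eqref{eq:batch} and the triangle inequality, if $n\in\N$ and $A_j$ meets $B_n$, then $j$ is retained and $m_j\le n$. So
\begin{equation}
\label{eq:cover}
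L_n(B_n)\le L_n(\Theta_N^c)+\sum_{j:\,m_j\le n}L_n(A_j),\qquad n\in\N.
\end{equation}
Each $A_j$ will be tested only once, at time $m_j$.

\medskip\noindent\emph{Step 3: the test for $A_j$.}
Write $m=m_j$. Let $E_j\in\Y_m$ be the event given by Proposition~\ref{prop:test} for the center $q_j$ and sample size $m$. Let $E_j'$ be the event that each of the $1+|\G_N|$ inequalities
\[
w(x,y)+\fs^t(y\mid x)>\Gamma\us(y),\qquad\qquad g(y\mid x)>(2/\beta)\fs^t(y\mid x)\quad(g\in\G_N)
\]
holds for at most $\beta m$ of the pairs $(x,y)=(Y_i,Y_{i+t})$, $0\le i\le m-t$. Given $\Y_i$, the first has $\prob$-probability at most $\omega_\Gamma(Y_i)$, and each of the others has probability at most $\beta/2$. Put $F_j=W_m\cap E_j\cap E_j'\in\Y_m$. By Lemma~\ref{lem:azuma} and \eqref{eq:long},
\begin{equation}
\label{eq:type1}
\prob(W_m\setminus F_j)\le e^{-dp/2}+(1+e^{Rp})e^{-\beta^2m/(2t)}\le2e^{-dp/2}.
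\end{equation}

Now fix $\theta\in A_j$. Take $S$ from Proposition~\ref{prop:test}(b), so that $\pi(S)\le K_0\eps_N^2$, and take $g\in\G_N$ from Condition~E. The part of $F_j$ on which at least $\beta m$ of $Y_1,\ldots,Y_m$ lie in $\YY_0\setminus S$ has $\prob_\theta$-probability at most $e^{-dp/2}$. On the rest of $F_j$, at least $(1-2\beta)m$ of these points lie in $S$. Since $t\le\beta m$ and $E_j'$ occurs, at least $(1-5\beta)m$ indices $0\le i\le m-t$ then satisfy $Y_{i+t}\in T(Y_i)$, where
\[
T(x)=\{y\in S:b_Nw(x,y)+g(y\mid x)\le\Gamma(b_N+2/\beta)\us(y)\}.
\]
However, Condition~E and $b_N\eps_N^2\to0$ give
\begin{equation}
\label{eq:escape}
\prob_\theta\{Y_{i+t}\in T(Y_i)\mid\Y_i\}\le\gamma+\Gamma(b_N+2/\beta)K_0\eps_N^2\le\gamma+\beta=1-6\beta.
\end{equation}
By Lemma~\ref{lem:azuma}, the rest of $F_j$ therefore has $\prob_\theta$-probability at most $e^{-2\beta^2m/t}$. Using \eqref{eq:long} again,
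\begin{equation}
\label{eq:type2}
\prob_\theta(F_j)\le2e^{-dp/2},\qquad\theta\in A_j.
\end{equation}

\medskip\noindent\emph{Step 4: all sample sizes in the batch.}
By \eqref{eq:ville}, \eqref{eq:type2} and S(a),
\[
\prob\Bigl(F_j,\ \sup_{n\ge m_j}L_n(A_j)>e^{-dp/4}\Bigr)\le2e^{-dp/4},\qquad
\prob\Bigl(\sup_nL_n(\Theta_N^c)>e^{-(r-\delta)p}\Bigr)\lesssim e^{-\delta p}.
\]
The union, over all $j$, of these events and those in \eqref{eq:type1} has probability $O(e^{-\delta p})$. Outside this union, if $W_n$ occurs for every $n\in\N$, then \eqref{eq:cover} gives
\[
L_n(B_n)\le e^{-(r-\delta)p}+e^{Rp-dp/4}\le2e^{-(r-\delta)p},\qquad n\in\N.
\]
This implies \eqref{eq:num}. For singletons, the exceptional probability tends to zero. For level batches it is summable, and the Borel--Cantelli lemma applies. \qed

\section{Extension to mis-specified and independent non-iid models}
\label{S:indep}

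\subsection{Setup and notation}

The two remaining settings of \citet{mh} can be treated together. Let $Y_1,Y_2,\ldots$ be independent, and let $R_n(\theta)=\prod_{i=1}^nr_{\theta i}$, where $r_{\theta i}\ge0$ is a function of $Y_i$ with $\E r_{\theta i}\le1$. The target $\theta^\circ$ has $r_{\theta^\circ i}=1$. In the independent non-iid model, $r_{\theta i}$ is the likelihood ratio against the truth. In a convex mis-specified iid model, it is the ratio against the Kullback--Leibler minimizer, and $\E r_{\theta i}\le1$ by Lemma~2.3 of \citet{kv}.

Let $H_{(i)}(\theta,\theta')^2=\E(r_{\theta i}^{1/2}-r_{\theta'i}^{1/2})^2$. Write $H_n$ for the root mean square, and $H_{n,\infty}$ for the maximum, of $H_{(1)},\ldots,H_{(n)}$. In the mis-specified iid case both equal the weighted Hellinger distance. Thickness is defined as before, with $K$ and $V$ replaced by the averages over $i\le n$ of the first two moments of $-\log r_{\theta i}$.

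\subsection{Convergence rate result}

The hypotheses below are those of Theorems~2 and~3 in \citet{mh}, where the convergence is in probability.

\begin{thm}
If $\Pi$ is $\eps_n$-thick at $\theta^\circ$ and Condition~S holds for the distance $H_{n,\infty}$, then $\Pi_n(\{\theta:H_n(\theta^\circ,\theta)>M\eps_n\})\to0$ almost surely, for some $M$.
\end{thm}

\begin{proof}
Each $-\E\log r_{\theta i}$ is non-negative by Jensen's inequality. So \eqref{eq:jensen} holds with $\psi_0=0$ and with a non-random last sum that is at most $p$. The first assertion of Proposition~\ref{prop:denom} follows as before.

For a level batch, cover $\Theta_N$ by at most $e^{Rp}$ $H_{N,\infty}$-balls $A_j$, with radius $\eps_N$ and centers $\theta_j$. Put $s_{ij}=\{H_{(i)}(\theta^\circ,\theta_j)-\eps_N\}_+$. Given the past, $L_i(A_j)/L_{i-1}(A_j)$ is a mixture $\bar r$ of the $r_{\theta i}$ with $\theta\in A_j$. By convexity of the squared Hellinger distance, $\bar r$ is within $\eps_N$ of the center, for $i\le N$. Hence, conditionally on the past,
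\[
\E\bar r^{1/2}\le1-\tfrac12\E(\bar r^{1/2}-1)^2\le1-s_{ij}^2/2.
\]
Thus $L_n(A_j)^{1/2}\exp(\sum_{i\le n}s_{ij}^2/2)$, $n\le N$, is a non-negative supermartingale. Except with probability $e^{-p}$, it is at most $e^{(R+1)p}$ for all $j$ and all $n\le N$.

Let $M>4$ and $B_n=\{\theta:H_n(\theta^\circ,\theta)>M\eps_n\}$. For $\theta\in A_j$ we have $H_{(i)}(\theta^\circ,\theta)\le s_{ij}+2\eps_N$. If $A_j$ meets $B_n$ and $n\in\N$, then \eqref{eq:batch} gives $\sum_{i\le n}s_{ij}^2\ge(M-4)^2p_n$. So, except with probability $O(e^{-\delta p})$,
\[
L_n(B_n)\le e^{-(r-\delta)p}+e^{(3R+2)p-(M-4)^2p/2}\quad\text{for all }n\in\N.
\]
Take $M$ large and $\delta$ small, and apply the Borel--Cantelli lemma.
\end{proof}

\section{Extension to Markov models without an envelope}
\label{S:noenv}

\subsection{Convergence rate result}

We return to the setting of Section~\ref{S:prelim} and drop Condition~E. Let
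\[
\Delta_n(\theta)=\frac1n\sum_{i=0}^{n-1}\int\{f_\theta(y\mid Y_i)-\fs(y\mid Y_i)\}_+\,\mu(dy)
\]
be the average total variation distance at the observed states. The next theorem says that the rate can fail in only one way. The posterior must charge chains whose transitions are nearly singular to the true ones at nearly all observed states. In particular, consistency in $\Delta_n$ is enough to give the full rate in $H$.

\begin{thm}
Suppose that the true chain is variance bounding, that $\Pi$ is $\eps_n$-thick, and that Condition~S holds. For every $\gamma\in(0,1)$ there is an $M$ such that
\[
\Pi_n(\{\theta:H(\ts,\theta)>M\eps_n,\ \Delta_n(\theta)\le\gamma\})\to0\quad\text{in probability.}
\]
\end{thm}

\begin{proof}
Follow Section~\ref{SS:proof} with singleton batches, $t_n=1$, $b_n=0$, $w=0$ and $\G_n=\{\fs\}$. The integral bound in Condition~E was used only to bound the sum of the conditional probabilities in \eqref{eq:escape}. That sum is now at most $n\{\Delta_n(\theta)+\beta\}$. So \eqref{eq:type2} becomes $\prob_\theta\{F_j,\ \Delta_n(\theta)\le\gamma\}\le2e^{-dp/2}$. By Fubini's theorem, $\E\{1_{F_j}L_n(A_j\cap\{\Delta_n\le\gamma\})\}\le2e^{-dp/2}$. Step~4 goes through with Markov's inequality in place of \eqref{eq:ville}.
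\end{proof}

\subsection{Sharpness of Condition E}

This kind of failure does occur. The construction adapts the rough densities of \citet{bsw}. In their iid model, those densities have large entropy. Here the rough transitions start only from a small set of states, so that all of them fit in one $H$-ball.

\begin{thm}
\label{thm:sharp}
There are a model of uniformly ergodic stationary chains on $[0,1)$, a prior, and a sequence $(\eps_n)$ with the following properties. The true chain is iid uniform, the prior is $\eps_n$-thick, and Condition~S holds. The requirements of Condition~E hold in each of the two weakened forms
\begin{itemize}
\item[\textup{(a)}] $t_n=1$ and $b_n=O(\eps_n^{-2})$;
\item[\textup{(b)}] $t_n=O(\eps_n^{-2})$ and $b_n=3/2$.
\end{itemize}
Nevertheless, $\Pi_n(\{\theta:H(\ts,\theta)\ge1/5\})\to1$ in probability along a subsequence.
\end{thm}

\begin{proof}
\emph{The model.} Let $\varphi=1$ on $[0,1/2)$ and $\varphi=-1$ on $[1/2,1)$. The \emph{base family} consists of the iid laws with densities $f_s=1+s\varphi$, $0<s\le1/2$. Let $\Pi^{\rm b}$ be the prior on it with $\Pi^{\rm b}(s\le z)=\exp(4-z^{-2})$.

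Let $n_1=4^5$, $n_{j+1}=n_j^{10}$ and $\delta_j=n_j^{-1/2}/32$. Divide $[0,1)$ into $n_j^3$ equal intervals, and divide each interval into $8/\delta_j$ equal cells. Form a set $S$ by choosing one cell from each interval, so that $|S|=\delta_j/8$. \emph{Family $j$} consists of the chains
\[
f_S(y\mid x)=\begin{cases}(1-\delta_j)1_S(y)/|S|+\delta_jf_{1/2}(y),&x\in S,\\ f_{1/2}(y),&x\notin S.\end{cases}
\]
It has at most $\exp(n_j^4)$ members. Since $f_S\ge\delta_j/2$, each is uniformly ergodic, with stationary density at least $\delta_j/2$. Also
\begin{equation}
\label{eq:oneball}
H(f_S,f_{1/2})^2\le2|S|=n_j^{-1/2}/128.
\end{equation}
As $H(\fs,f_{1/2})>1/4$, this gives $H(\fs,f_S)\ge1/5$. The prior spreads mass $\exp(-n_j^{1/2}/8)$ uniformly over family $j$. The remaining mass, which exceeds $1/2$, is distributed according to $\Pi^{\rm b}$. Define
\[
\eps_n^2=\max\{n^{-1/2},\ \min(n_j^{-1/2},\ n_j^4/n)\},\qquad n_j\le n<n_{j+1}.
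\]
On this range, $\eps_n^2\le n_j^{-1/2}$ and $n^{1/2}\le p_n\le\max(n^{1/2},n_j^4)$. Moreover $\eps_n=n^{-1/4}$ when $n=n_j$ or $n\ge n_j^8$.

\emph{The hypotheses.} For $f_s$, both $K$ and $V$ are at most $4s^2$. Restricting to $s\le n^{-1/4}/2$ shows that the prior is $\eps_n$-thick with $C=4$. Let $\Theta_n$ consist of the base family and all families $i$ with $n_i\le48^2n$. The first omitted family $i$ has $i>j$ and $n_i^{1/2}/8\ge6\max(n^{1/2},n_j^4)$. So S(a) holds with $r=6$.

For S(b), the base family has entropy $O(\log n)$. The families $i<j$ together have log-cardinality $O(n_{j-1}^4)=O(n^{1/2})$. For family $j$, either $\eps_n^2\ge n_j^{-1/2}$, and it lies in one ball by \eqref{eq:oneball}, or $p_n\ge n_j^4$, and its log-cardinality is at most $p_n$. All later families lie in one ball by \eqref{eq:oneball}.

Every family $i$ in $\Theta_n$ has $1/\delta_i\lesssim\eps_n^{-2}$. This is clear for $i\le j$. For $i>j$ and large $n$, inclusion in $\Theta_n$ forces $n\ge n_j^8$, so that $\eps_n^{-2}=n^{1/2}\ge n_i^{1/2}/48$. Thus all transition densities in $\Theta_n$ are $O(\eps_n^{-2})$, which gives (a) with $w=1$.

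For (b), from any starting state, a chain in family $i$ has $t$-step density
\[
\lambda_t1_S/|S|+(1-\lambda_t)f_{1/2},\qquad\text{where}\quad\lambda_{t+1}\le(1-\delta_i)\lambda_t+2|S|.
\]
Hence $\lambda_t\le(1-\delta_i)^{t-1}+1/4\le1/2$ for $t\ge1+2/\delta_i$. This gives (b) with $w=1$ and $\gamma=1/2$. In both cases $\G_n$ can be any singleton.

\emph{Inconsistency.} Let $Z=\sum_{i=0}^n\varphi(Y_i)=O_P(n^{1/2})$. Since $\log(1+z)\le z-z^2/3$ for $|z|\le1/2$,
\[
\log R_n(f_s)\le sZ-ns^2/3\le3Z^2/n-ns^2/4.
\]
Splitting the integral at $s=n^{-1/4}$ gives $L_n(\text{base family})=O_P\{\exp(-n^{1/2}/4)\}$.

Now let $n=n_j$. With probability tending to one, $Y_0,\ldots,Y_n$ fall in distinct intervals. In that case a fraction $|S|^{n+1}$ of the sets $S$ contain all the observations, and each such set has $R_n(f_S)\ge(\delta_j/2)\{(1-\delta_j)/|S|\}^n$. Therefore
\[
L_n(\text{family }j)\ge\exp(-n^{1/2}/8)\,\frac{\delta_j|S|}2\,(1-\delta_j)^n\ge\frac{\delta_j^2}{16}\exp(-3n^{1/2}/16).
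\]
So the posterior probability of the base family tends to zero along $(n_j)$.
\end{proof}

The irregular sequence $(\eps_n)$ is needed only for (a) and (b). If each interval is divided into $n_j^5$ cells instead, the same calculations give an inconsistent posterior for which thickness and Condition~S hold with $\eps_n=n^{-1/4}$.

\section{Extension to slowly mixing chains}
\label{S:slow}

\subsection{Setup and notation}

We now assume only that the true chain is stationary and ergodic. This is the setting of Theorem~4 in \citet{mh}, whose loss averages $H_x$ over a probability measure $Q$. Some restriction on $Q$ is necessary, because the data say nothing about transitions from states that are never reached. The next lemma shows that $Q$ can always be taken equivalent to $\pi$.

\begin{lem}
\label{lem:Q}
There is a visited measure $Q$ that has the same null sets as $\pi$.
\end{lem}

\begin{proof}
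The chain is $\pi$-irreducible on an absorbing set of $\pi$-measure one. By the existence theorem for small sets \citep[Theorem~5.2.2]{mt}, there are $k\ge1$, $\alpha>0$, a set $U$ with $\pi(U)>0$, and a probability measure $\nu$ such that $P^k(x,\cdot)\ge\alpha\nu$ for $x\in U$. Put $\alpha'=\alpha\pi(U)$ and $Q=3\sum_{j\ge1}4^{-j}\nu P^j$. Invariance gives $\pi\ge\alpha'\nu P^j$, so $Q\le\pi/\alpha'$. Ergodicity gives $\|\nu P^j-\pi\|\to0$, so $\pi\ll Q$.

Suppose that $v:\YY\to[0,1]$ satisfies $\ell\int v\,dQ\ge m\ge3$. Then $\ell\ge m$, and for some $j\ge1$,
\[
\int P^jv\,d\nu\ge2^jm/(3\ell).
\]
In particular $2^j\le\ell$. So $t=k+j$ is at most $\ell/2$ when $m$ is large. Since $e^{-z}\le1-z/2$ on $[0,1]$, splitting into residue classes modulo $t$, as in Lemma~\ref{lem:azuma}, gives
\[
\E\exp\Bigl[\frac1t\sum_{i=0}^{\ell-1-t}\bigl\{\tfrac12P^tv(Y_i)-v(Y_{i+t})\bigr\}\Bigr]\le1.
\]
If $m$ is large, then with probability at least $1-\eta/2$ the chain is in $U$ at $\pi(U)\ell/4$ or more of the times $i<\ell/2$. On that event, $\sum_iP^tv(Y_i)\ge\alpha'2^jm/12$. Since $1\le t\le k2^j$, Markov's inequality yields
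\[
\prob\Bigl\{\sum_{i<\ell}v(Y_i)\le1/\eta\Bigr\}\le\frac\eta2+\exp\Bigl(\frac1\eta-\frac{\alpha'm}{24k}\Bigr).
\]
This is at most $\eta$ for large $m$, uniformly in $v$ and $\ell$.
\end{proof}

\subsection{Convergence rate result}

\begin{thm}
Let $Q$ be a visited measure, for example that of Lemma~\ref{lem:Q}. Suppose that $\Pi$ is $\eps_n$-thick and that, for every $r>C+1$, some sieve satisfies Conditions~S and~E with that $r$. Then, for every $M_n\to\infty$, $\Pi_n(\{\theta:H_Q(\ts,\theta)>M_n\eps_n\})\to0$ in probability.
\end{thm}

\begin{proof}
Use \eqref{eq:jensen} with $N=n$. Its last sum is non-negative and has mean at most $p_n$. The bounds on its other terms did not use the variance bound. So, given $\eta>0$, there is a $c>C+1$ such that $\prob(I_n<e^{-cp_n})\le\eta$ for large $n$. The proof of \eqref{eq:num} did not use the variance bound either. Apply it with $r=c+1$ and $\delta$ small. Since $M_n$ eventually exceeds the resulting $M$, the posterior probability tends to zero outside events of probability $\eta+o(1)$. As $\eta$ is arbitrary, the result follows.
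\end{proof}

\section{Discussion}
\label{S:disc}

For a fixed prior and independent data, thickness and the sieve condition already give almost sure rates. For a variance bounding Markov chain, the same two conditions, stated in the stationary Hellinger distance, give the same rate unless chains in the model can confine themselves to sets of stationary probability $O(\eps_n^2)$. Condition~E controls such chains, and Theorem~\ref{thm:sharp} shows that $\eps_n^{-2}$ is the critical order for both their densities and their mixing times.

The results have some limits. The almost sure statements use one prior across a batch, so they do not apply to priors that change with $n$. When $(t_n)$ is unbounded, we have proved convergence only in probability. Like \citet{mh}, we use global entropy, which costs a logarithmic factor in parametric models, whereas \citet{gv} allow local entropy. We have not treated mis-specified Markov models. Finally, the proof of Lemma~\ref{lem:alarm} makes no essential use of the Markov property, but Proposition~\ref{prop:test} needs the true process to forget its initial state. Finding the right form of Condition~E for processes with infinite memory remains open.

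\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma} Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.

\bibitem[Barron et~al.(1999)]{bsw} Barron, A., Schervish, M.~J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.

\bibitem[Birg\'e(1983)]{birge} Birg\'e, L. (1983). Robust testing for independent non identically distributed variables and Markov chains. In \emph{Specifying Statistical Models}, Lecture Notes in Statistics 16, 134--162. Springer.

\bibitem[Gassiat and Rousseau(2014)]{gr} Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli} 20, 2039--2075.

\bibitem[Ghosal et~al.(2000)]{ggv} Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

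\bibitem[Ghosal and van der Vaart(2007)]{gv} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.

\bibitem[Ghosal and van der Vaart(2017)]{gvbook} Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kabanov et~al.(1986)]{kls} Kabanov, Yu.~M., Liptser, R.~Sh., and Shiryaev, A.~N. (1986). On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35.

\bibitem[Kleijn(2021)]{kleijn} Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 182--202.

\bibitem[Kleijn and van der Vaart(2006)]{kv} Kleijn, B.~J.~K. and van der Vaart, A.~W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34, 837--877.

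\bibitem[Martin and Hong(2012)]{mh} Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

\bibitem[Meyn and Tweedie(2009)]{mt} Meyn, S. and Tweedie, R.~L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem[Roberts and Rosenthal(2008)]{rr} Roberts, G.~O. and Rosenthal, J.~S. (2008). Variance bounding Markov chains. \emph{Ann. Appl. Probab.} 18, 1201--1214.

\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

\bibitem[Shalizi(2009)]{shalizi} Shalizi, C.~R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. \emph{Electron. J. Stat.} 3, 1039--1074.

\bibitem[Shen and Wasserman(2001)]{sw} Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{Ann. Statist.} 29, 687--714.

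\bibitem[van der Vaart and van Zanten(2008)]{vvz} van der Vaart, A.~W. and van Zanten, J.~H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 1435--1463.

\bibitem[Wald(1945)]{wald} Wald, A. (1945). Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.} 16, 117--186.

\bibitem[Walker(2004)]{walker} Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

\bibitem[Walker et~al.(2007)]{wlp} Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.} 35, 738--746.

\bibitem[Xing(2008a)]{xinga} Xing, Y. (2008a). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

\bibitem[Xing(2008b)]{xingb} Xing, Y. (2008b). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.

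\end{thebibliography}

\end{document}
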